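\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{{\rm T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{{\bf i}}
\newcommand{\bK}{{\bf K}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bQ}{{\bf Q}}
\newcommand{\eps}{\varepsilon}

\title{A parallel-in-time preconditioner with spectrum arbitrarily close to one for Crank--Nicolson discretization of a parabolic optimal control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Schur complement system of a parabolic optimal control problem discretized by $N$ Crank--Nicolson steps. Lin and Wu proved that their $\alpha$-circulant preconditioner places the eigenvalues in $[3/8,3/2]$ if $\alpha$ is small enough. We construct a parallel-in-time (PinT) preconditioner that places them in $[1,1+\eps]$ for any prescribed $\eps\in(0,1]$, whatever the spatial mesh and the regularization parameter. It is applied through a temporal transform with orthonormal rows and a single round of $N+m$ independent shifted spatial solves, where
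\[
m\le\big\lceil \pi^{-2}\log(170/\eps)\log(680N^2/\eps)\big\rceil .
\]
One application therefore solves the system to relative accuracy $\eps$ in the energy norm. The construction replaces a rank-one boundary term by $m$ auxiliary temporal unknowns, after which the system is orthogonally diagonalizable in time. We also prove two lower bounds. Every robust linear preconditioner built from shifted solves needs at least $N$ of them. Among preconditioners of the same form as ours, the width of the spectral interval that we obtain for a given $m$ is optimal up to an absolute constant.
\end{abstract}

\section{Introduction}

We are concerned with the tracking problem
\begin{equation}\label{ocp}
\min_{y,u}\ \frac12\|y-g\|^2_{L^2(\Omega\times(0,T))}+\frac{\gamma}{2}\|u\|^2_{L^2(\Omega\times(0,T))},
\end{equation}
where $\gamma>0$ and the state satisfies
\[
y_t-Ly=f+u\ \text{ in }\Omega\times(0,T),\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=y_0 .
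\]
Here $L$ is a self-adjoint diffusion operator. The optimal control is $u=p/\gamma$, where the adjoint state solves $-p_t-Lp+y=g$ with $p(\cdot,T)=0$.

Let $L_h\in\R^{J\times J}$ be a symmetric positive semi-definite discretization of $-L$, and let $\tau=T/N$. The Crank--Nicolson scheme turns the optimality conditions into
\begin{equation}\label{kkt}
\begin{bmatrix}
\frac{\tau}{2}B_2\otimes I_J & B_1^\T\otimes I_J+\frac{\tau}{2}B_2^\T\otimes L_h\\[2pt]
B_1\otimes I_J+\frac{\tau}{2}B_2\otimes L_h & -\frac{\tau}{2\gamma}B_2^\T\otimes I_J
\end{bmatrix}
\begin{bmatrix}y_{\tau,h}\\ p_{\tau,h}\end{bmatrix}
=\begin{bmatrix}g_{\tau,h}\\ f_{\tau,h}\end{bmatrix}.
\end{equation}
The matrices $B_1,B_2\in\R^{N\times N}$ are lower bidiagonal with unit diagonal. Their subdiagonal entries are $-1$ and $1$, respectively. Lin and Wu \cite{LW} observed that \eqref{kkt} is symmetric in the unknowns $\tilde y=(B_2\otimes I_J)y_{\tau,h}$ and $\tilde p=(B_2^\T\otimes I_J)p_{\tau,h}$. Put
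\[
B=B_2^{-1}B_1=B_1B_2^{-1},\qquad G=2B\otimes I_J+\tau I_N\otimes L_h,\qquad \eta=\gamma/\tau .
\]
Block elimination gives $\tilde p=-2\gamma v$ and $\tilde y=(2g_{\tau,h}-G^\T\tilde p)/\tau$, where $v$ solves the Schur complement system
\begin{equation}\label{schur}
\bK v=b,\qquad \bK=\tau I_{NJ}+\eta GG^\T,\qquad b=f_{\tau,h}-Gg_{\tau,h}/\tau .
\end{equation}
This symmetric positive definite system is the subject of the paper.

The matching Schur complement preconditioner of Pearson and Wathen \cite{PW} gives eigenvalues in $[1/2,1]$, but it is inverted by sequential sweeps in time. In \cite{LW} its two factors are replaced by block $\alpha$-circulant matrices. The main theorem there states that the resulting preconditioner $\bP_\alpha$ satisfies
\begin{equation}\label{LWthm}
\sigma(\bP_\alpha^{-1}\bK)\subset\Big[\frac38,\frac32\Big]\quad\text{for}\quad
0<\alpha\le\min\Big\{\frac{\tau}{24\sqrt\gamma},\frac{\tau^{3/2}}{2\sqrt{6\gamma}\,T},\frac{\tau^2}{8\sqrt{3\gamma}\,T},\frac13\Big\}.
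\end{equation}
The preconditioned conjugate gradient (PCG) method then has convergence factor at most $1/3$. Each iteration takes two rounds of $N$ complex-shifted spatial solves, about half of which can be saved by conjugate symmetry. The temporal transform has condition number $\alpha^{-(N-1)/N}$. Letting $\alpha\to0$ only leads back to the interval $[1/2,1]$.

Several related preconditioners have since been analyzed. A Schur complement approach for forward--backward equations is given in \cite{WWZ}, and a rotated block-diagonal preconditioner for backward Euler in \cite{HFL}. Recently Fung and Hon \cite{FH26} extended the latter to \eqref{kkt}. They proved a robust GMRES rate with a circulant parameter of order $\sqrt\tau$, and the ideal preconditioner that they approximate gives eigenvalues on the segment $1+\ii[-1,1]$. Unitary circulant-type transforms are used in \cite{BSM,FH24}. The diagonalizations in \cite{WZ,HK} are direct solvers for time-periodic problems and preconditioners for initial-value problems. In all these methods for the initial-value problem, the accuracy comes from an outer iteration, and a robust linear rate guarantees a tolerance $\eps$ with $\mathcal O(N\log(1/\eps))$ spatial solves in $\mathcal O(\log(1/\eps))$ rounds. Garai \cite{Ga} obtains arbitrarily small contraction factors for an iteration at the continuous level, but each of its steps is again a coupled forward--backward problem.

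We show that the outer iteration can be removed at almost no cost in spatial solves. There are three results.

First, for each $m\ge0$ we construct a preconditioner $\bP_m$ that is applied in one round of $N+m$ solves. Its temporal transform has orthonormal rows and does not amplify the errors of the spatial solves (Proposition \ref{inexact}).

Second, we prove in Theorem \ref{main} that
\[
\sigma(\bP_m^{-1}\bK)\subset\big[1,\,1+\min\{1,170e^{-\Lambda_m}\}\big],\qquad \Lambda_m(\Lambda_m+\log\kappa)=\pi^2m,
\]
where $\kappa\in[1,4N^2]$ is explicit. Already $m=0$ gives condition number $2$, against $4$ in \eqref{LWthm}. For any tolerance $\eps$ that is a fixed negative power of $N$, the whole system is solved in one round of $N+\mathcal O(\log^2N)$ solves.

Third, these counts are essentially optimal. No robust linear preconditioner uses fewer than $N$ shifted solves (Proposition \ref{lowerN}). If $\gamma\ge T^2/(16N^4)$, no preconditioner of the same form as $\bP_m$ attains an interval $[1,1+\eps]$ with $\eps<e^{-\Lambda_m}/38$ (Theorem \ref{lower}).

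Some ingredients have precedents. Sine and cosine transforms in time give spectrally equivalent preconditioners for parabolic equations in \cite{NS,CMS}, and $\bP_0$ is of this type. Low-rank corrections of a diagonalizable time discretization, computed by inner iterations or rational Krylov methods, appear in \cite{KMZ,GP} for forward problems. Representing a square root by a few auxiliary unknowns is the idea of the optimal grids of Ingerman, Druskin and Knizhnerman \cite{IDK}. Our rational function is of the type introduced by Newman \cite{Ne}, its graded nodes follow the approach of Ganelius \cite{Gan}, and the last step of our lower bound is Newman's logarithmic integral argument. To our knowledge, the orthogonal extension of $\bK$ and the matching bounds for it are new.

Section \ref{sec2} defines $\bP_m$ and describes its implementation. The spectrum and the convergence of PCG are analyzed in Section \ref{sec3}, and the lower bounds are proven in Section \ref{sec4}. Section \ref{sec5} evaluates the bounds for concrete problem sizes, and Section \ref{sec6} concludes.

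\section{The Extended Temporal Matrix and the Proposed PinT Preconditioner}\label{sec2}

We first separate the time and space variables in $\bK$. Throughout, $X\preceq Y$ means that $Y-X$ is positive semi-definite, and $\|x\|_X=(x^\T Xx)^{1/2}$.

The matrix $B$ is lower triangular Toeplitz with first column $(1,-2,2,-2,\dots)^\T$. Hence
\begin{equation}\label{rankone}
B+B^\T=2ww^\T,\qquad w=(1,-1,1,\dots)^\T\in\R^N ,
\end{equation}
as noted in \cite{LW}. Denote
\[
A=\frac\tau2L_h,\qquad s=\frac{\tau}{2\sqrt\gamma},\qquad C=BB^\T+s^2I_N,\qquad C_\mu=C+\mu^2I_N .
\]
Then $\bK=4\eta\,(C\otimes I_J+I_N\otimes A^2+2ww^\T\otimes A)$. If $A=\sum_i\mu_ia_ia_i^\T$ is an orthonormal eigendecomposition, this reads
\begin{equation}\label{Kmu}
\bK=4\eta\sum_iK(\mu_i)\otimes a_ia_i^\T,\qquad K(\mu)=C_\mu+2\mu ww^\T .
\end{equation}

Only the last term of $K(\mu)$ prevents a diagonalization that is independent of $\mu$. We replace its factor $\mu$ by a rational function of $\mu^2$. For nodes $x_1,\dots,x_m>0$, which will be chosen in Section \ref{sec3}, define
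\begin{equation}\label{rdef}
\beta(\mu)=\prod_{j=1}^m\Big(\frac{x_j-\mu}{x_j+\mu}\Big)^2,\qquad
r(\mu)=\mu\,\frac{1-\beta(\mu)}{1+\beta(\mu)},\qquad
P(\mu)=C_\mu+2r(\mu)ww^\T .
\end{equation}
For $\mu\ge0$ we have $0\le\beta(\mu)\le1$ and $0\le r(\mu)\le\mu$.

Let $m\ge1$. The function $\Gamma(t)=\sum_j\arctan(t/x_j)$ increases from $0$ to $m\pi/2$ on $[0,\infty)$. Define $0=t_0<t_1<\dots<t_{m-1}$ by $\Gamma(t_k)=k\pi/2$, and put
\[
\rho=4\sum_{j=1}^mx_j,\qquad d_0=\big(4\Gamma'(0)\big)^{-1/2},\qquad d_k=\big(2\Gamma'(t_k)\big)^{-1/2}\quad(1\le k\le m-1).
\]

\begin{lemma}\label{pf}
For $m\ge1$ and $\mu>0$,
\[
\frac1{2r(\mu)}=\frac1\rho+\sum_{k=0}^{m-1}\frac{d_k^2}{\mu^2+t_k^2}.
\]
\end{lemma}

\begin{proof}
With $\Pi(\mu)=\prod_j(x_j+\mu)$,
\[
\frac1{2r(\mu)}=\frac{\Pi(\mu)^2+\Pi(-\mu)^2}{2\mu\,[\Pi(\mu)^2-\Pi(-\mu)^2]} .
\]
The numerator and the denominator are polynomials of degree $m$ in $\mu^2$, with leading coefficients $2$ and $2\rho$. Since $\Pi(\ii t)=|\Pi(\ii t)|e^{\ii\Gamma(t)}$, the denominator vanishes at the $m$ distinct points $\mu^2=-t_k^2$, and the quotient at $\mu=\ii t$ equals $-\cot(2\Gamma(t))/(2t)$. The coefficient of $1/(\mu^2+t_k^2)$ in the partial fraction expansion is therefore
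\[
\lim_{t\to t_k}\frac{(t^2-t_k^2)\cot(2\Gamma(t))}{2t}.
\]
This limit is $1/(2\Gamma'(t_k))$ for $k\ge1$, and it is $1/(4\Gamma'(0))$ for $k=0$.
\end{proof}

Let $M=N+m$. The \emph{extended temporal matrix} is
\begin{equation}\label{Hdef}
H=\begin{bmatrix}C&\\&{\rm diag}(t_0^2,\dots,t_{m-1}^2)\end{bmatrix}+\rho\,\tilde w\tilde w^\T\in\R^{M\times M},
\qquad \tilde w=(w^\T,d_0,\dots,d_{m-1})^\T .
\end{equation}
For $m=0$ we set $H=C$. The matrix $H$ is positive definite. Indeed, for $m\ge1$ the kernel of the first term is spanned by the $(N+1)$th unit vector, and $d_0\ne0$.

Write $H=U\Theta U^\T$ with $U$ orthogonal and $\Theta={\rm diag}(\theta_1,\dots,\theta_M)$. Let $V\in\R^{N\times M}$ consist of the first $N$ rows of $U$, so that $VV^\T=I_N$. We define the preconditioner by
\begin{equation}\label{Pdef}
\bP_m^{-1}=\frac1{4\eta}\,(V\otimes I_J)\,(\Theta\otimes I_J+I_M\otimes A^2)^{-1}(V^\T\otimes I_J).
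\end{equation}
It is symmetric positive definite because $V$ has full row rank.

\begin{lemma}\label{compress}
For all $\mu\ge0$, $V(\Theta+\mu^2I_M)^{-1}V^\T=P(\mu)^{-1}$. Consequently, $\bP_m=4\eta\sum_iP(\mu_i)\otimes a_ia_i^\T$.
\end{lemma}

\begin{proof}
For $m=0$ we have $r=0$ and the claim is immediate. Let $m\ge1$ and $\mu>0$. The left-hand side is the leading $N\times N$ block of $(H+\mu^2I_M)^{-1}$. By the Sherman--Morrison formula and Lemma \ref{pf}, this block equals
\begin{equation}\label{SM}
C_\mu^{-1}-\frac{C_\mu^{-1}ww^\T C_\mu^{-1}}{\rho^{-1}+\sum_k d_k^2/(\mu^2+t_k^2)+w^\T C_\mu^{-1}w}
=C_\mu^{-1}-\frac{C_\mu^{-1}ww^\T C_\mu^{-1}}{(2r(\mu))^{-1}+w^\T C_\mu^{-1}w}.
\end{equation}
By the same formula, the right-hand side is $P(\mu)^{-1}$. The case $\mu=0$ follows by continuity.
\end{proof}

According to \eqref{Pdef}, the product $\bP_m^{-1}b$ is computed in three steps:
\begin{equation}\label{steps}
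\begin{cases}
(\tilde b_1;\dots;\tilde b_M)=(V^\T\otimes I_J)\,b, &\text{step (a)},\\
z_k=(A^2+\theta_kI_J)^{-1}\tilde b_k,\quad k=1,\dots,M, &\text{step (b)},\\
\bP_m^{-1}b=(4\eta)^{-1}(V\otimes I_J)(z_1;\dots;z_M), &\text{step (c)}.
\end{cases}
\end{equation}
The $M$ problems in step (b) are independent. Each is a single complex-shifted solve, because $\tilde b_k$ is real and
\[
z_k=\theta_k^{-1/2}\,{\rm Im}\big[(A-\ii\sqrt{\theta_k}\,I_J)^{-1}\tilde b_k\big].
\]

Steps (a) and (c) are also fast. Let $\varphi_k=(k-\frac12)\pi/N$, and let $F=\sqrt{2/N}\,[\cos((j-\frac12)\varphi_k)]_{j,k=1}^N$ be the orthogonal matrix of the type-IV discrete cosine transform.

\begin{lemma}\label{dct}
$F^\T CF={\rm diag}\big(s^2+\tan^2(\varphi_k/2)\big)_{k=1}^N$.
\end{lemma}

\begin{proof}
Fix $\varphi=\varphi_k$, and let $\xi_j=\cos((j-\frac12)\varphi)$ and $\zeta_j=\sin((j-\frac12)\varphi)$ for $1\le j\le N$. The sum-to-product formulas give
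\[
B_1\zeta=\tan(\varphi/2)B_2\xi,\qquad B_1^\T\xi=\tan(\varphi/2)B_2^\T\zeta ,
\]
where the last row of the second identity uses $\cos(N\varphi)=0$. Thus $B\zeta=\tan(\varphi/2)\xi$ and $B^\T\xi=\tan(\varphi/2)\zeta$, so $BB^\T\xi=\tan^2(\varphi/2)\xi$.
\end{proof}

By Lemma \ref{dct}, conjugation with ${\rm blockdiag}(F,I_m)$ turns $H$ into $D+\rho\,\hat w\hat w^\T$ with $D$ diagonal. After the usual deflation of repeated entries of $D$ and zero entries of $\hat w$, the eigenvectors of this matrix are multiples of $(D-\theta_kI)^{-1}\hat w$. They form a Cauchy matrix scaled on both sides by diagonal matrices. An $M\times M$ Cauchy matrix can be multiplied by a vector in $\mathcal O(M\log^2M)$ arithmetic operations \cite{Ge}, so steps (a) and (c) cost $\mathcal O(JM\log^2M)$ operations. In floating-point arithmetic one would use the fast multipole method for this product, as in \cite{GE}. The matrices $V$ and $\Theta$ are computed once and do not depend on $L_h$.

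\begin{remark}\label{fftonly}
For $m=0$ we can take $V=F$. For $m\ge1$ the Cauchy product can be avoided at the price of more solves. By the Sherman--Morrison formula, the reciprocal of the denominator in \eqref{SM} is $\rho-\rho^2\sum_k(U^\T\tilde w)_k^2/(\mu^2+\theta_k)$. Hence \eqref{SM} applies $\bP_m^{-1}$ with $3N+m$ solves in three rounds and $\mathcal O(JM\log M)$ further operations, using cosine transforms only.
\end{remark}

\section{Spectrum of the Preconditioned Matrix $\bP_m^{-1}\bK$ and Convergence of the PCG Solver}\label{sec3}

We first express the eigenvalues through $\beta$ and the function
\[
\chi(\mu)=2\mu\,w^\T C_\mu^{-1}w .
\]
We then estimate $\chi$, and finally choose nodes that make $\chi\beta$ uniformly small.

\begin{lemma}\label{eig}
For $\mu\ge0$ we have $0\le\chi(\mu)\le1$. The matrix $P(\mu)^{-1}K(\mu)$ has $N-1$ eigenvalues equal to $1$. Its remaining eigenvalue $\lambda(\mu)$ satisfies
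\[
0\le\lambda(\mu)-1=\frac{2\chi\beta}{1+\chi+(1-\chi)\beta}\le\min\{1,2\chi(\mu)\}\,\beta(\mu).
\]
\end{lemma}

\begin{proof}
By \eqref{rankone}, $C_\mu-2\mu ww^\T=(B-\mu I)(B-\mu I)^\T+s^2I$ is positive definite, which gives $\chi\le1$. At $\mu=0$ we have $P=K$ and $\chi=0$, so let $\mu>0$. With $q=C_\mu^{-1/2}w$, the congruence by $C_\mu^{-1/2}$ takes $K(\mu)$ to $I+2\mu qq^\T$ and $P(\mu)$ to $I+2rqq^\T$. Since $2\mu q^\T q=\chi$, the only eigenvalue that can differ from $1$ is
\[
\lambda=\frac{1+\chi}{1+\chi r/\mu}=\frac{(1+\chi)(1+\beta)}{1+\chi+(1-\chi)\beta}.
\]
This is the stated formula. The bound follows from $2\chi/(1+\chi)\le\min\{1,2\chi\}$.
\end{proof}

Denote
\[
\mu_-=\max\Big\{s,\frac1{2N}\Big\},\qquad \mu_+=\max\{s,2N\},\qquad
\psi(\mu)=\min\Big\{1,\frac{\mu}{\mu_-},\frac{\mu_+}{\mu}\Big\},
\]
and
\begin{equation}\label{kappa}
\kappa=\frac{\mu_+}{\mu_-}=\max\Big\{1,\ 4N^2\min\Big\{1,\frac{\sqrt\gamma}{T}\Big\}\Big\}\in[1,4N^2].
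\end{equation}

\begin{lemma}\label{chi}
For all $\mu>0$, $\chi(\mu)\le\psi(\mu)$. If $\gamma\ge T^2/(16N^4)$, then also $\chi(\mu)\ge\frac38\psi(\mu)$.
\end{lemma}

\begin{proof}
Let $\omega=(\mu^2+s^2)^{1/2}$ and $\chi_0=2\omega w^\T C_\mu^{-1}w$, so that $\chi=(\mu/\omega)\chi_0$. By \eqref{rankone},
\[
(B\pm\omega I)(B\pm\omega I)^\T=C_\mu\pm2\omega ww^\T .
\]
As $B$ is unit lower triangular, taking determinants gives $(1\pm\omega)^{2N}=(1\pm\chi_0)\det C_\mu$. Dividing one identity by the other, we obtain
\[
\chi_0=\tanh(2N\,{\rm artanh}\,\omega_*),\qquad \omega_*=\min\{\omega,1/\omega\},
\]
with $\chi_0=1$ if $\omega=1$. For $x\ge0$, concavity gives $\tanh(2Nx)\le2N\tanh x$ and $\tanh x\ge\frac34\min\{1,x\}$. Since ${\rm artanh}\,\omega_*\ge\omega_*$, it follows that
\[
\tfrac34\chi_1\le\chi\le\chi_1,\qquad \chi_1=\frac\mu\omega\min\{1,2N\omega_*\}=\min\Big\{\frac\mu\omega,\ 2N\mu,\ \frac{2N\mu}{\omega^2}\Big\}.
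\]
The inequality $\omega\ge\max\{\mu,s\}$ shows that $\chi_1\le\psi$.

The condition on $\gamma$ means $s\le2N$, and then $\mu_+=2N$. Using $\omega^2\le2\max\{\mu^2,s^2\}$, we find
\[
\frac\mu\omega\ge\frac1{\sqrt2}\min\Big\{1,\frac\mu s\Big\},\qquad 2N\mu\ge\frac{\mu}{\mu_-},\qquad
\frac{2N\mu}{\omega^2}\ge\frac12\min\Big\{\frac{\mu_+}\mu,\frac\mu s\Big\}.
\]
Each right-hand side is at least $\psi/2$, so $\chi_1\ge\psi/2$.
\end{proof}

We now choose the nodes. For $\Lambda\ge0$, the function
\[
\phi_\Lambda(t)=\max\{0,\ \Lambda+\log\psi(e^t)\}
\]
is a trapezoid. It equals $\Lambda$ on $[\log\mu_-,\log\mu_+]$, and its sides have slopes $\pm1$. Hence
\begin{equation}\label{area}
\int_\R\phi_\Lambda(t)\,dt=\Lambda(\Lambda+\log\kappa).
\end{equation}
Let $\Lambda_m\ge0$ be the root of $\Lambda(\Lambda+\log\kappa)=\pi^2m$, and write $\phi=\phi_{\Lambda_m}$. The nodes are
\begin{equation}\label{nodes}
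x_j=e^{\xi_j},\qquad\text{where}\quad\int_{-\infty}^{\xi_j}\phi(t)\,dt=\Big(j-\frac12\Big)\pi^2,\quad j=1,\dots,m .
\end{equation}
Each $\xi_j$ is found from a linear or quadratic equation.

To estimate $\beta$ we use the kernel $E(t)=\log\coth(|t|/2)$, for which
\begin{equation}\label{logbeta}
-\log\beta(e^t)=2\sum_{j=1}^mE(t-\log x_j).
\end{equation}
On $(0,\infty)$ we have $E'=-1/\sinh$, so $E$ is decreasing and convex there. The expansion $E(t)=2\sum_{k\ {\rm odd}}e^{-k|t|}/k$ gives
\begin{equation}\label{Eint}
\int_\R E(t)\,dt=\frac{\pi^2}2,\qquad \int_\R|t|E(t)\,dt=4\sum_{k\ {\rm odd}}k^{-3}<4.21 .
\end{equation}

\begin{lemma}\label{blaschke}
With the nodes \eqref{nodes}, $\psi(\mu)\beta(\mu)\le85\,e^{-\Lambda_m}$ for all $\mu>0$.
\end{lemma}

\begin{proof}
Let $t=\log\mu$. Since $\psi(\mu)e^{-\phi(t)}\le e^{-\Lambda_m}$, it suffices to show that $\beta(\mu)\le85e^{-\phi(t)}$. This is clear if $t$ is one of the $\xi_j$. It is also clear if $\phi(t)\le\pi$, because $\beta\le1$ and $e^\pi<85$.

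In the remaining case $\Lambda_m>\pi$. Then $\xi_1$ and $\xi_m$ are the points on the two sides of the trapezoid where $\phi=\pi$, and $\xi_1<t<\xi_m$. Each cell $\Delta_j=[\xi_j,\xi_{j+1}]$ carries $\phi$-mass $\pi^2$, and $\phi\ge\pi$ on it. So its length satisfies $|\Delta_j|\le\pi$. As $\phi$ is $1$-Lipschitz, it exceeds its mean over $\Delta_j$ by at most $|\Delta_j|/2$. Thus
\begin{equation}\label{cell}
\phi\le\frac{\pi^2}{|\Delta_j|}+\frac\pi2\quad\text{on }\Delta_j .
\end{equation}

Put $E_j=E(t-\xi_j)$. If $t\notin\Delta_j$, then by convexity the mean of $E(t-\cdot)$ over $\Delta_j$ is at most $(E_j+E_{j+1})/2$. For the one cell that contains $t$, let $\ell_1=t-\xi_j$ and $\ell_2=\xi_{j+1}-t$. Integration by parts gives
\[
\int_0^\ell E(x)\,dx=\ell E(\ell)+\int_0^\ell\frac{x}{\sinh x}\,dx\le\ell\,(E(\ell)+1).
\]
The mean over this cell is therefore at most
\[
1+\frac{\ell_1E(\ell_1)+\ell_2E(\ell_2)}{\ell_1+\ell_2}\le1+\frac{E_j+E_{j+1}}2,
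\]
where we used $(\ell_1-\ell_2)(E(\ell_1)-E(\ell_2))\le0$. Finally, the half-lines $(-\infty,\xi_1]$ and $[\xi_m,\infty)$ each carry $\phi$-mass $\pi^2/2$. On them, $E(t-\cdot)$ is at most $E_1$ and $E_m$, respectively.

Adding these estimates and using \eqref{cell} and \eqref{Eint}, we get
\[
\int_\R E(t-\xi)\phi(\xi)\,d\xi\le\pi^2\Big(1+\sum_{j=1}^mE_j\Big)+\frac\pi2\cdot\frac{\pi^2}2 .
\]
On the other hand, $\phi(\xi)\ge\phi(t)-|t-\xi|$, so by \eqref{Eint} the same integral is at least $\frac{\pi^2}2\phi(t)-4.21$. By \eqref{logbeta},
\[
-\log\beta(\mu)\ge\phi(t)-2-\frac\pi2-\frac{8.42}{\pi^2}>\phi(t)-4.43>\phi(t)-\log85 .\qedhere
\]
\end{proof}

These lemmas yield our main result.

\begin{theorem}\label{main}
Let $N\ge1$, $m\ge0$ and $T,\gamma>0$, and take the nodes \eqref{nodes}. For every symmetric positive semi-definite $L_h$,
\[
\sigma(\bP_m^{-1}\bK)\subset[1,1+\delta_m],\qquad \delta_m=\min\{1,\,170\,e^{-\Lambda_m}\}.
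\]
In particular, for $\eps\in(0,1]$ we have $\sigma(\bP_m^{-1}\bK)\subset[1,1+\eps]$ whenever
\begin{equation}\label{mchoice}
m\ge\frac1{\pi^2}\log\frac{170}\eps\,\log\frac{170\,\kappa}\eps .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{Kmu} and Lemma \ref{compress}, $\sigma(\bP_m^{-1}\bK)$ is the union of the spectra of the matrices $P(\mu_i)^{-1}K(\mu_i)$, where $\mu_i\ge0$. Lemmas \ref{eig}, \ref{chi} and \ref{blaschke} give $\lambda(0)=1$ and
\[
0\le\lambda(\mu)-1\le\min\{1,2\psi(\mu)\beta(\mu)\}\le\delta_m\qquad(\mu>0).
\]
Condition \eqref{mchoice} is equivalent to $\Lambda_m\ge\log(170/\eps)$.
\end{proof}

\begin{theorem}\label{pcg}
In the setting of Theorem \ref{main}, the solution $v$ of \eqref{schur} satisfies
\[
\|\bP_m^{-1}b-v\|_\bK\le\delta_m\|v\|_\bK .
\]
The PCG iterates $v^k$ with preconditioner $\bP_m$ satisfy
\[
\|v^k-v\|_\bK\le2\,(\delta_m/4)^k\,\|v^0-v\|_\bK .
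\]
\end{theorem}

\begin{proof}
The matrix $\bP_m^{-1}\bK-I$ is self-adjoint in the $\bK$-inner product, and its eigenvalues lie in $[0,\delta_m]$. This gives the first bound. For condition number $c$, the standard PCG estimate \cite{AL} is $\|v^k-v\|_\bK\le2\big(\frac{\sqrt c-1}{\sqrt c+1}\big)^k\|v^0-v\|_\bK$. Here $\frac{\sqrt c-1}{\sqrt c+1}=\frac{c-1}{(\sqrt c+1)^2}\le\delta_m/4$.
\end{proof}

In practice step (b) is carried out inexactly. The next result shows that the temporal transform does not magnify the resulting errors, for any $m$.

\begin{proposition}\label{inexact}
Let $A_k=A^2+\theta_kI_J$.

{\rm(i)} Suppose that each $A_k^{-1}$ in step {\rm(b)} is replaced by a symmetric $S_k$ with $c_1A_k^{-1}\preceq S_k\preceq c_2A_k^{-1}$, where $c_1>0$. Then the preconditioned eigenvalues lie in $[c_1,c_2(1+\delta_m)]$.

{\rm(ii)} Suppose that step {\rm(b)} returns vectors $\hat z_k$ with $\|\hat z_k-z_k\|_{A_k}\le\varrho\|z_k\|_{A_k}$. Then the output $\hat v$ of step {\rm(c)} satisfies $\|\hat v-\bP_m^{-1}b\|_{\bP_m}\le\varrho\|\bP_m^{-1}b\|_{\bP_m}$.
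\end{proposition}

\begin{proof}
In case (i), \eqref{Pdef} shows that the modified operator lies between $c_1\bP_m^{-1}$ and $c_2\bP_m^{-1}$, and Theorem \ref{main} applies. For (ii), let $\mathcal V=V\otimes I_J$ and $\mathcal D={\rm blockdiag}(A_1,\dots,A_M)$. The matrix $\mathcal D^{-1/2}\mathcal V^\T(\mathcal V\mathcal D^{-1}\mathcal V^\T)^{-1}\mathcal V\mathcal D^{-1/2}$ is an orthogonal projector, so $\mathcal V^\T\bP_m\mathcal V\preceq4\eta\,\mathcal D$. Therefore
\[
\|\hat v-\bP_m^{-1}b\|_{\bP_m}^2\le\frac{\|\hat z-z\|_{\mathcal D}^2}{4\eta}\le\varrho^2\,\frac{\|z\|_{\mathcal D}^2}{4\eta}=\varrho^2\,b^\T\bP_m^{-1}b .\qedhere
\]
\end{proof}

For example, $S_k=(A+\sqrt{\theta_k}I_J)^{-2}$ involves only real positive definite solves, and it satisfies (i) with $c_1=1/2$ and $c_2=1$.

\begin{remark}\label{zolo}
The nodes \eqref{nodes} use no information on $L_h$. If $\sigma(A)\subset[a,a']$ with $0<a<a'$, one may use Zolotarev's nodes for this interval. They satisfy $\max_{[a,a']}\beta\le4\exp(-\pi^2m/\log(4a'/a))$; see \cite[Section 3]{BT}. By Lemma \ref{eig}, $\sigma(\bP_m^{-1}\bK)\subset[1,1+\eps]$ then holds for
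\[
m\ge\pi^{-2}\log(4a'/a)\log(4/\eps),
\]
which is independent of $N$ and $\gamma$.
\end{remark}

\begin{remark}\label{nonuniform}
Theorems \ref{main} and \ref{pcg} extend to arbitrary steps $\tau_1,\dots,\tau_N$ with sum $T$. Let $D_\tau={\rm diag}(\tau_n)$. In \eqref{kkt}, the products $\tau B_2$ and $\tau B_2^\T$ become $D_\tau B_2$ and $D_\tau B_2^\T$. After symmetrization and scaling by $D_\tau^{-1/2}$ on both sides, the Schur complement has the form \eqref{Kmu} up to a constant factor. Now $A=L_h/2$ and $s^2=1/(4\gamma)$, while $B$ and $w$ are replaced by $B'=D_\tau^{-1/2}BD_\tau^{-1/2}$ and $w'=D_\tau^{-1/2}w$. Identity \eqref{rankone} persists, and so do Lemmas \ref{compress} and \ref{eig}. Since $B^{-1}w=(1,\dots,1)^\T$,
\[
\chi(\mu)\le2\mu\|B'^{-1}w'\|_2^2=2T\mu,\qquad \chi(\mu)\le\frac{2\|w'\|_2^2}\mu=\frac2\mu\sum_n\tau_n^{-1}.
\]
Thus $\chi\le\psi$ holds with $\mu_-=1/(2T)$ and $\mu_+=2\sum_n\tau_n^{-1}$, and both theorems hold with $\kappa=4T\sum_n\tau_n^{-1}$. Lemma \ref{dct} is no longer available, so $V$ is applied as a dense matrix.
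\end{remark}

\section{Lower Bounds for the Number of Spatial Solves}\label{sec4}

We show first that the term $N$ in the count $N+m$ is unavoidable. We then show that the term $m$ is sharp for preconditioners of the form \eqref{Pdef}. As in \eqref{LWthm} and Theorem \ref{main}, the coefficients of a preconditioner may depend on $N$, $T$ and $\gamma$, but not on $L_h$.

A \emph{linear scheme with $M$ solves} is a fixed finite list of instructions acting on vectors in $\R^J$. It starts from the $N$ blocks of $b$ and returns the $N$ blocks of a vector $\bQ b$. An instruction does one of three things:
\begin{itemize}
\item it forms a real linear combination of available vectors;
\item it multiplies an available vector by $A$;
\item for available $b',b''$ and a shift $\zeta\in\mathbb C\setminus(-\infty,0]$, it solves $(A+\zeta I_J)(z'+\ii z'')=b'+\ii b''$.
\end{itemize}
The last type occurs $M$ times, in any number of rounds. Both $\bP_\alpha^{-1}$ and $\bP_m^{-1}$ are linear schemes.

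\begin{proposition}\label{lowerN}
Suppose that a linear scheme with $M$ solves satisfies $c_1\le|\lambda|\le c_2$ for all $\lambda\in\sigma(\bQ\bK)$ and all symmetric positive semi-definite $L_h$, where $c_1>0$. Then $M\ge N$.
\end{proposition}

\begin{proof}
Take $A=\mu I_J$. Then $\bQ=Q(\mu)\otimes I_J$, and we may assume $J=1$. Collect the results of the solves in $z\in\R^{2M}$. The instructions say that
\[
\mathcal T(\mu)z=\mathcal B(\mu)b,\qquad Q(\mu)b=\mathcal C(\mu)z+\mathcal E(\mu)b,
\]
with polynomial matrices $\mathcal T,\mathcal B,\mathcal C,\mathcal E$. The matrix $\mathcal T$ is block lower triangular, and its $2\times2$ diagonal blocks have determinants $|\mu+\zeta_k|^2$. Hence
\[
\det Q(\mu)\prod_{k=1}^M|\mu+\zeta_k|^2=\det\begin{bmatrix}\mathcal T&-\mathcal B\\ \mathcal C&\mathcal E\end{bmatrix}
\]
is a polynomial in $\mu$. As $\mu\to\infty$, we have $\det K(\mu)\sim\mu^{2N}$, so the hypothesis makes this polynomial of exact order $\mu^{2M-2N}$. A nonzero polynomial does not tend to zero at infinity, and thus $M\ge N$.
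\end{proof}

Next consider all operators of the form
\begin{equation}\label{class}
\bQ=\frac1{4\eta}\sum_{k=1}^{N+m}q_kq_k^\T\otimes(A^2+\theta_kI_J)^{-1},\qquad q_k\in\R^N,\quad\theta_k>0 .
\end{equation}
These are the procedures \eqref{steps} with an arbitrary real matrix $V=[q_1,\dots,q_{N+m}]$ and arbitrary positive shifts. No orthogonality is assumed. The class is closed under positive scaling, so normalizing the left end of the spectral interval to $1$ is no restriction.

\begin{theorem}\label{lower}
Let $\gamma\ge T^2/(16N^4)$, $m\ge0$ and $\eps>0$. If an operator \eqref{class} satisfies $\sigma(\bQ\bK)\subset[1,1+\eps]$ for every symmetric positive semi-definite $L_h$, then
\[
\eps\ge e^{-\Lambda_m}/38 .
\]
\end{theorem}

\begin{proof}
Let $\Theta={\rm diag}(\theta_k)$ and $Q(\mu)=V(\Theta+\mu^2I)^{-1}V^\T$. Taking $A=\mu I_J$ shows that $V$ has rank $N$ and that
\begin{equation}\label{hyp}
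0\preceq K(\mu)-Q(\mu)^{-1}\preceq\eps K(\mu)\qquad\text{for all }\mu\ge0 .
\end{equation}

\emph{Step 1: the poles of $Q(\mu)^{-1}$.} The kernel of $V$ has dimension $m$. Choose an orthonormal basis $n_1,\dots,n_m$ of it such that $n_i^\T\Theta n_j=0$ for $i\ne j$, and put $\nu_j=(n_j^\T\Theta n_j)^{1/2}>0$. For $x\in\R^N$, let $z_0$ be the solution of $Vz_0=x$ that is orthogonal to $\ker V$. Then
\begin{equation}\label{poles}
x^\T Q(\mu)^{-1}x=\min_{Vz=x}z^\T(\Theta+\mu^2I)z
=z_0^\T(\Theta+\mu^2I)z_0-\sum_{j=1}^m\frac{(n_j^\T\Theta z_0)^2}{\mu^2+\nu_j^2}.
\end{equation}
The numbers $\nu_j$ do not depend on $x$.

\emph{Step 2: a test vector for each scale.} Fix $\mu_0>0$, and take $x=C_{\mu_0}^{-1}w/(w^\T C_{\mu_0}^{-1}w)$. Then $w^\T x=1$ and $x^\T C_{\mu_0}x=2\mu_0/\chi(\mu_0)$. We have $C_\mu\preceq(1+\mu^2/\mu_0^2)C_{\mu_0}$ and $2\mu\le\mu_0(1+\mu^2/\mu_0^2)$. Since $\chi(\mu_0)\le1$, it follows that
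\[
x^\T K(\mu)x\le\frac{3\mu_0}{\chi(\mu_0)}\Big(1+\frac{\mu^2}{\mu_0^2}\Big).
\]
Let $R(\mu)=x^\T Q(\mu)^{-1}x-x^\T C_\mu x$. By \eqref{poles}, $R$ is an even rational function that is $\mathcal O(|\mu|^2)$ at infinity. Its finite poles are simple and lie among the points $\pm\ii\nu_j$. By \eqref{hyp} and evenness,
\begin{equation}\label{approx}
\big|\,2|\mu|-R(\mu)\big|\le\frac{3\eps\mu_0}{\chi(\mu_0)}\Big(1+\frac{\mu^2}{\mu_0^2}\Big)\qquad\text{for all }\mu\in\R .
\end{equation}

\emph{Step 3: a functional that annihilates $R$.} Define
\[
\Phi(\zeta)=\prod_{j=1}^m\Big(\frac{\nu_j-\zeta}{\nu_j+\zeta}\Big)^2,\qquad W(\zeta)=\frac{\Phi(\zeta)}{(1+\zeta/\mu_0)^4}.
\]
The function $R(\mu)W(-\ii\mu)$ is analytic in the closed upper half-plane, because the zeros of $\Phi$ cancel the poles $\ii\nu_j$. It is $\mathcal O(|\mu|^{-2})$ there, so its integral over $\R$ vanishes. Rotating each real half-line onto the positive imaginary axis gives
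\[
\int_\R2|\mu|\,W(-\ii\mu)\,d\mu=-4\int_0^\infty t\,W(t)\,dt .
\]
For real $\mu$ we have $|W(-\ii\mu)|=(1+\mu^2/\mu_0^2)^{-2}$. Integrating $2|\mu|-R(\mu)$ against $W(-\ii\mu)$ and using \eqref{approx}, we obtain
\[
4\int_0^\infty t\,W(t)\,dt\le\frac{3\pi\eps\mu_0^2}{\chi(\mu_0)} .
\]
Substitute $t=\mu_0\xi$, and let $\varpi(\xi)=6\xi(1+\xi)^{-4}$, which is a probability density on $(0,\infty)$. By Lemma \ref{chi},
\begin{equation}\label{mean}
\int_0^\infty\varpi(\xi)\,\Phi(\mu_0\xi)\,d\xi\le\frac{9\pi\eps}{2\chi(\mu_0)}\le\frac{12\pi\eps}{\psi(\mu_0)}\le\frac{38\,\eps}{\psi(\mu_0)} .
\end{equation}

\emph{Step 4: integration over all scales.} Put $\Lambda=\log(1/(38\eps))$. If $\Lambda\le0$, there is nothing to prove. Otherwise, Jensen's inequality, \eqref{mean} and the bound $0\le\Phi\le1$ on $(0,\infty)$ give
\[
\int_0^\infty\varpi(\xi)\big(-\log\Phi(\mu_0\xi)\big)\,d\xi\ge\max\{0,\ \Lambda+\log\psi(\mu_0)\}=\phi_\Lambda(\log\mu_0).
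\]
The function $\Phi$ is the same for all $\mu_0$. Integrate this inequality with respect to $d\mu_0/\mu_0$ over $(0,\infty)$. By Tonelli's theorem, \eqref{Eint}, and \eqref{logbeta} with $\nu_j$ in place of $x_j$, the left-hand side becomes $\pi^2m$. By \eqref{area}, the right-hand side becomes $\Lambda(\Lambda+\log\kappa)$. Hence $\Lambda\le\Lambda_m$, which is the assertion.
\end{proof}

\begin{remark}
Let $\gamma\ge T^2/(16N^4)$ and $0<\eps<1/38$. By Theorems \ref{main} and \ref{lower}, the least $m$ for which some operator \eqref{class} attains $[1,1+\eps]$ for all $L_h$ satisfies
\[
\frac1{\pi^2}\log\frac1{38\eps}\,\log\frac\kappa{38\eps}\ \le\ m\ \le\ \Big\lceil\frac1{\pi^2}\log\frac{170}\eps\,\log\frac{170\kappa}\eps\Big\rceil .
\]
The ratio of the two bounds tends to $1$ as $\eps\to0$, uniformly in $N$, $T$ and $\gamma$. In particular, the constant $\pi^{-2}$ is sharp.
\end{remark}

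\section{Numerical Values of the Bounds}\label{sec5}

The numbers in this section are evaluations of the proven bounds, not results of experiments. Table \ref{tab} lists the least $m$ that satisfies \eqref{mchoice} with $\kappa=4N^2$. These values are valid for all $\gamma$, $T$ and $L_h$.

\begin{table}[h]
\centering
\caption{Number $m$ of additional solves that guarantees $\sigma(\bP_m^{-1}\bK)\subset[1,1+\eps]$.}\label{tab}
\begin{tabular}{c|ccc}
\hline
&$N=200$&$N=800$&$N=10^4$\\
\hline
$\eps=10^{-2}$&22&25&30\\
$\eps=10^{-8}$&85&92&104\\
\hline
\end{tabular}
\end{table}

The largest test in \cite{LW} has $N=800$ and uses the five-point Laplacian with $J=127^2$. Its condition number is $\cot^2(\pi/256)<6640$, so Remark \ref{zolo} allows $m=21$ for $\eps=10^{-8}$. One round of $821$ solves then gives a relative energy error of at most $10^{-8}$, for every $\gamma$. The guarantee derived from \eqref{LWthm} requires $18$ PCG iterations, that is, $36$ rounds, for the same error. The iteration numbers observed in \cite{LW} for this size, with a residual tolerance of $10^{-8}$, range from $4$ to $11$.

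\section{Concluding Remarks}\label{sec6}

After $m$ auxiliary temporal unknowns are added, the Crank--Nicolson Schur complement is reproduced by an orthogonally diagonalizable system, up to a relative error of at most $170e^{-\Lambda_m}$. This replaces the interval $[3/8,3/2]$ of \cite{LW} by $[1,1+\eps]$ and removes the parameter $\alpha$. It also reduces the solution of \eqref{schur} to one round of $N+\mathcal O(\log(1/\eps)\log(N/\eps))$ spatial solves.

The term $N$ is necessary for all linear schemes, whereas the second term is shown to be optimal only within the class \eqref{class}. The analysis uses the symmetry and time-independence of $L_h$ and a control acting on the whole domain. Rounding errors in the temporal transform are not analyzed here.

\end{document}
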